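# All-root spanning tree costs: a complexity dichotomy on minor-closed classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaibel asked how hard it is to find a spanning tree that minimizes the total cost of its rooted orientations, when each root has its own arc costs. A recent note proves NP-completeness on general graphs for costs in {0, 1, 2}. We determine the complexity on every minor-closed class of graphs. There are two obstructions: a family of series-parallel graphs, and a family of planar graphs of maximum degree at most four and pathwidth at most three. On a class containing either family, the problem is NP-complete for costs in {0, 1} and has no polynomial-time approximation scheme unless P = NP. On every other minor-closed class it is solvable in polynomial time for arbitrary rational costs, with an exponent depending on the class. The algorithm rests on a counting theorem: each 2-connected graph in such a class has polynomially many bonds or polynomially many cycles.

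## 1 Problem and result

All graphs are finite and simple. An instance consists of a connected graph $G=(V,E)$ on $N$ vertices and a rational cost $c_r(u,v)$, written in binary, for each root $r\in V$ and each orientation $(u,v)$ of an edge. Write $T^r$ for a spanning tree $T$ directed away from $r$. The objective is

$$F(T)=\sum_{r\in V}\ \sum_{(u,v)\in T^r}c_r(u,v). \tag{1}$$

In the decision version we are also given $K$ and ask for a tree with $F(T)\le K$.

Kaibel [2, Problem 1] raised this problem in connection with integer optimization over Martin's extended formulation of the spanning-tree polytope [3]. The note [1] answered his question by proving NP-completeness for costs in $\{0,1,2\}$. Its graphs contain the incidence graph of an arbitrary 3-SAT formula. It does not treat restricted graph classes or costs with two values.

For $k\ge2$, define two graphs.

* $H_k$ consists of a path $p_0p_1\dots p_k$, a vertex $y_i$ adjacent to $p_{i-1}$ and $p_i$ for each $1\le i\le k$, and vertices $q_1,\dots,q_k$ adjacent to $p_0$ and $p_k$. It is series-parallel, so it is planar and has treewidth two.
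* The crossed ladder $L_k$ has layers $\{a_i,b_i\}$ for $1\le i\le k$, with all four edges between consecutive layers. It has maximum degree at most four and pathwidth at most three. Placing layer $i$ at $(\pm i,0)$ for even $i$ and at $(0,\pm i)$ for odd $i$ gives a planar drawing.

In each family, every member is a minor of the next.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider instances with $G\in\mathcal G$.*

*(i) If $\mathcal G$ contains every $H_k$ or contains every $L_k$, the decision problem is NP-complete for costs in $\{0,1\}$. For these costs, minimizing $F$ has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*(ii) Otherwise, a tree minimizing $F$ can be found in polynomial time for arbitrary rational costs.*

Call $X\subseteq V$ a *side* if $X$ and $V\setminus X$ are both nonempty and connected. The edges between them form a *bond*. The main work for part (ii) is the following statement.

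**Theorem 2.** *For every $k$ there is a $d$ such that every 2-connected $N$-vertex graph with neither an $H_k$ minor nor an $L_k$ minor has at most $N^d$ bonds or at most $N^d$ cycles.*

Both exclusions are needed, since $H_k$ and $L_k$ have exponentially many bonds and exponentially many cycles. The decision problem lies in NP because (1) can be evaluated in polynomial time. Section 2 proves hardness. Section 3 gives one algorithm for graphs with few bonds and another for graphs of bounded treewidth with few cycles. Section 4 proves Theorem 2 and completes Theorem 1.

## 2 Reductions

Let $\Gamma$ be a graph with $n$ vertices and $m\ge1$ edges. For $x\in\{0,1\}^{V(\Gamma)}$, let $\operatorname{unc}(x)$ be the number of edges $hi$ with $x_h=x_i$, and let $\operatorname{unc}(\Gamma)$ be its minimum. The maximum cut of $\Gamma$ has size $m-\operatorname{unc}(\Gamma)$. In both constructions below, costs that are not mentioned are zero.

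**Lemma 1 (Triangle chains).** *For $k=\max(n,m)$, one can compute in polynomial time costs in $\{0,1\}$ on $H_k$ with $\min F=\operatorname{unc}(\Gamma)$.*

*Proof.* Let $V(\Gamma)=\{1,\dots,n\}$. For every $j$ and every root $r\ne q_j$, put $c_r(q_j,p_0)=c_r(q_j,p_k)=1$. If the $j$th edge of $\Gamma$ is $hi$, root $q_j$ also charges one for each of the arcs

$$(p_{h-1},p_h),\qquad (y_i,p_i),\qquad (y_h,p_{h-1}),\qquad (p_i,p_{i-1}).$$

If some $q_j$ is not a leaf of $T$, every other root pays at least one. Then $F(T)\ge 3k\ge m\ge\operatorname{unc}(\Gamma)$.

Otherwise $T$ contains exactly two edges of each triangle $p_{i-1}y_ip_i$. Put $x_i=1$ if $p_{i-1}p_i\in T$, in which case $y_i$ is a leaf, and put $x_i=0$ otherwise. The root $q_j$ belonging to the edge $hi$ pays

$$[x_h=1]+[x_i=0]\ \text{ if it is attached to }p_0,\qquad [x_h=0]+[x_i=1]\ \text{ if it is attached to }p_k.$$

The smaller of these values is $[x_h=x_i]$, and no other cost arises. Every $x$ and every choice of attachments is realized by a tree. ∎

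**Lemma 2 (Crossed ladders).** *For $k=m+n+2$, one can compute in polynomial time costs in $\{0,1\}$ on $L_k$ with $\min F=\operatorname{unc}(\Gamma)$.*

*Proof.* Let $V(\Gamma)=\{m+1,\dots,m+n\}$. For $1\le g\le m$, put

$$c_{a_g}(b_{k-1},a_k)=c_{b_g}(a_{k-1},a_k)=1.$$

For each edge $hi$ of $\Gamma$ with $h<i$, put $c_{a_h}(a_{i-1},a_i)=c_{a_h}(b_{i-1},a_i)=1$.

Suppose $F(T)<m$. Then for some $g\le m$, neither $a_g$ nor $b_g$ pays anything. The tree paths from $a_g$ and from $b_g$ to $a_k$ therefore have different last edges, so they share only $a_k$. Each meets every layer $g,\dots,k-1$. Hence each has exactly one vertex in each of these layers and visits them in increasing order.

Put $x_i=1$ if $a_i$ lies on the first path, and $x_i=0$ otherwise. For $h<i$ in $V(\Gamma)$, the parent of $a_i$ in $T^{a_h}$ lies in layer $i-1$ if $x_h=x_i$, and in layer $i+1$ otherwise. So the roots $a_h$ with $h\in V(\Gamma)$ pay $\operatorname{unc}(x)$ in total. It follows that every tree costs at least $\operatorname{unc}(\Gamma)$.

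Conversely, given $x$, take two such paths from $a_1$ and $b_1$ that encode $x$, the first passing through $a_1,\dots,a_m$ and $a_{k-1}$. Attach $b_k$ as a leaf. This tree costs $\operatorname{unc}(x)$. ∎

Unweighted maximum cut is NP-hard [4], so both lemmas give NP-completeness. Their proofs also convert any tree $T$ into an $x$ with $\operatorname{unc}(x)\le F(T)$, where any $x$ will do if $F(T)\ge m$. Since $\operatorname{unc}(\Gamma)\le m/2$, a $(1+\varepsilon)$-approximate tree yields a $(1-\varepsilon)$-approximate maximum cut. Maximum cut has no polynomial-time approximation scheme unless P = NP [5, 6]. This proves Theorem 1(i). The uniform cost shift used in [1] extends the NP-completeness to costs in $\{1,2\}$.

If the graph is unrestricted, one can instead limit the number of roots with nonzero costs. With one such root, the problem is the minimum-cost arborescence problem.

**Proposition 1.** *On unrestricted graphs, deciding whether $\min F=0$ is NP-complete for costs in $\{0,1\}$ with only two nonzero cost vectors.*

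*Proof.* We reduce from the directed Hamiltonian $s$–$t$ path problem [7]. Splitting each vertex into an arc ensures that the digraph $D$ has no antiparallel arcs. We may assume that its underlying graph $G$ is connected. Put $c_s(u,v)=c_t(v,u)=0$ if $(u,v)\in D$, and let both be $1$ otherwise.

An edge of $T$ off its $s$–$t$ path has the same direction in $T^s$ and $T^t$, so it costs one. Thus $F(T)=0$ exactly when $T$ is a directed Hamiltonian $s$–$t$ path of $D$. ∎

## 3 Two algorithms

A spanning tree is chosen independently in each block of $G$. All paths from a root $r$ first meet a given block at the same vertex, and inside that block $T^r$ is directed away from this vertex. Adding up the cost vectors of roots with the same entry vertex gives a separate instance on each block. We may therefore assume that $G$ is 2-connected.

**Lemma 3 (Algorithm for few bonds).** *If $G$ is 2-connected, an optimal tree can be found in time polynomial in the input size and the number of bonds.*

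*Proof.* We first list the sides. Every singleton is a side. Every larger side $X$ has a vertex $v$ that has a neighbor outside $X$ and is not a cut vertex of $G[X]$. This is clear if $G[X]$ has no cut vertex, and otherwise 2-connectivity supplies such a $v$ in each end block of $G[X]$. Then $X-v$ is a side. So all sides are found by adding one vertex at a time, in polynomial time per side.

For $u\notin X$ and a neighbor $v\in X$ of $u$, put

$$\omega(u,v,X)=\sum_{r\notin X}c_r(u,v)+\sum_{r\in X}c_r(v,u).$$

This is the contribution of a tree edge $uv$ to $F(T)$ when $X$ is the component of $T-uv$ containing $v$.

Let $X$ be a side, and let $v\in X$ have a neighbor outside $X$. Direct a spanning tree of $G[X]$ away from $v$. Charge each arc $(u,u')$ the amount $\omega(u,u',X')$, where $X'$ consists of $u'$ and its descendants. Let $f(X,v)$ be the minimum total charge. Then $f(\{v\},v)=0$, and for $|X|\ge2$,

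$$f(X,v)=\min\bigl\{f(X\setminus Y,v)+f(Y,u)+\omega(v,u,Y)\bigr\}. \tag{2}$$

The minimum is over all $Y\subseteq X-v$ such that $Y$ and $X\setminus Y$ are sides, and all neighbors $u\in Y$ of $v$.

Each term in (2) is the charge of a tree. Conversely, take an optimal tree $S$. Since $G-v$ is connected, some component $Y$ of $S-v$ has a neighbor outside $X$, which makes $X\setminus Y$ a side. The set $Y$ is a side because $v$ has a neighbor outside $X$. This proves (2).

Every spanning tree has a leaf, so $\min F$ is the minimum of $\omega(u,v,V-u)+f(V-u,v)$ over all arcs $(u,v)$. Storing the minimizers recovers a tree. ∎

**Lemma 4 (Algorithm for few cycles).** *Fix $w$. If $G$ has treewidth at most $w$, an optimal tree can be found in time polynomial in the input size and the number $\gamma$ of cycles.*

*Proof.* **Rewriting the objective.** Let $\sigma_T(x,y)$ be the vector with entry $1$ on the arcs of the tree path from $x$ to $y$, entry $-1$ on their reversals, and $0$ elsewhere. Then $\sigma_T(x,z)=\sigma_T(x,y)+\sigma_T(y,z)$. The $(u,v)$ entry of $\sigma_T(r,v)$ is $1$ if $(u,v)\in T^r$ and $0$ otherwise. Substitute this into (1), and expand each $\sigma_T(r,v)$ along a fixed $r$–$v$ path of $G$. In polynomial time we obtain vectors $g_{xy}$, independent of $T$, such that

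$$F(T)=\sum_{xy\in E}\langle g_{xy},\sigma_T(x,y)\rangle, \tag{3}$$

where each edge has a fixed orientation.

**The decomposition.** Compute a tree decomposition of width at most $w$ [8] and turn its bags into cliques. Remove added edges one at a time for as long as this can be done while keeping the graph chordal. The result is an inclusion-minimal chordal supergraph of $G$ [9]. We use one of its clique trees as the decomposition. By a theorem of Bouchitté and Todinca [10], each maximal clique $X$ of such a supergraph has two properties:

* no component of $G-X$ is adjacent to all of $X$;
* any two vertices of $X$ that are nonadjacent in $G$ have neighbors in a common component of $G-X$.

An *$X$-path* has distinct ends in $X$ and no other vertex in $X$. Suppose it has inner vertices. They lie in one component $D$ of $G-X$. Choose $z\in X$ with no neighbor in $D$. Both ends of the path can reach $z$ in $G-D$, so the path lies on a cycle. Hence at most $2\gamma+1$ $X$-paths have given ends. They can be listed by backtracking, extending a partial path only while its target remains reachable.

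**States.** A *state* of a bag $X$ is a subtree of $G$ that contains $X$ and has all its leaves in $X$. It is a union of $X$-paths, at most one for each pair of ends. So we can list the at most $(2\gamma+2)^{(w+1)^2}$ states. States $S_X,S_{X'}$ of adjacent bags are *compatible* if they have the same minimal subtree $R$ containing the nonempty set $X\cap X'$. A spanning tree gives a compatible family of states, namely its minimal subtrees containing the bags.

Conversely, we show that the union of any compatible family is a spanning tree. Let $X,X'$ be adjacent, and suppose that a vertex $v$ of $S_X$ occurs in a bag on the $X'$ side of the decomposition edge $XX'$. We claim that $v\in R$. If $v\in X$, then $v\in X\cap X'$. Otherwise $v$ is an inner vertex of an $X$-path in $S_X$. Both ends of this path lie in the separator $X\cap X'$, so the path lies in $R$.

This has two consequences. First, the bags whose states contain a given vertex $v$ form a subtree, since we can walk from any of them toward a fixed bag containing $v$. Second, $V(S_X)\cap V(S_{X'})=V(R)$, by the claim and its symmetric version. Now add the states in an order in which each bag after the first is adjacent to an earlier one. Each new state meets the previous union exactly in a nonempty common subtree. The union is therefore a tree $T$, and it contains every vertex.

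Each edge $xy$ of $G$ lies in some bag, and the state of that bag contains the $x$–$y$ path of $T$. So each term of (3) depends on a single state. Dynamic programming along the decomposition finds a cheapest compatible family. ∎

## 4 Few bonds or few cycles

A family of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member. By the Sauer–Shelah lemma [11, 12], a family on $n$ points that shatters no $d$-set has at most $(n+1)^d$ members. We will show that a large set shattered by sides or by cycles forces specific minors, and then combine these minors.

### 4.1 Chains of separations

A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *chain* of length $m$ is a sequence of separations $(A_i,B_i)$, $0\le i\le m$, with $A_{i-1}\subseteq A_i$ and $B_{i-1}\supseteq B_i$. Put

$$W_i=A_i\cap B_i,\qquad V_i=A_i\cap B_{i-1},\qquad I_i=V_i\setminus(W_{i-1}\cup W_i)=V\setminus(A_{i-1}\cup B_i).$$

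We call $V_i$ a *slab* and $I_i$ its *interior*. A vertex of $I_i$ lies in no other slab and has all its neighbors in $V_i$. Omitting an intermediate separation merges two slabs, and the new interior contains both old ones.

The chain is *linked* if all its separations have the same order $s$ and $G[B_0\cap A_m]$ contains $s$ disjoint paths from $W_0$ to $W_m$. We call these paths *strands*. Each $W_i$ then consists of one vertex from each strand. A strand meets $V_i$ in the subpath between its vertices in $W_{i-1}$ and $W_i$, which may be a single vertex. Merging slabs keeps a chain linked.

**Lemma 5 (Linked chains).** *For all $w,m$ there is a $d$ with the following property. If $G$ has treewidth at most $w$ and $S$ is a set of at least $d$ vertices, then $G$ has a linked chain of length $m$ and order at most $w+1$ in which every interior meets $S$.*

*Proof.* We first find a long chain that need not be linked. Take a rooted tree decomposition of width at most $w$, with bags $X_t$ and at most two children per node. Let $D_t$ be the set of vertices that occur below $t$ but not in $X_t$, and put $\mu(t)=|S\cap D_t|$. Associate with $t$ the separation $(V\setminus D_t,\ D_t\cup X_t)$.

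We have $\mu\ge|S|-w-1$ at the root and $\mu=0$ at the leaves. Each internal node $t$ has a child with $\mu\ge\mu(t)/2-(w+1)$. Follow such children down from the root. Select the root, and after selecting $t$, select the first later node $t'$ with $\mu(t')<\mu(t)-(w+1)$. This is possible as long as $\mu(t)>w+1$. The corresponding interior $D_t\setminus(D_{t'}\cup X_{t'})$ meets $S$, and $\mu(t')\ge\mu(t)/2-2(w+1)$. So the length of the resulting chain tends to infinity with $|S|$.

We now show by induction on $s$ that a sufficiently long chain with all orders at most $s$, and with every interior meeting $S$, yields the required linked chain. For $s=0$ the chain is already linked. Otherwise divide it into disjoint groups of $m+1$ consecutive separations, and index one group by $0,\dots,m$. If $G[B_0\cap A_m]$ has $s$ disjoint $W_0$–$W_m$ paths, this group is linked and we are done.

If not, Menger's theorem gives a separation $(A',B')$ of that subgraph of order less than $s$, with $W_0\subseteq A'$ and $W_m\subseteq B'$. Then $(A_0\cup A',\,B_m\cup B')$ is a separation of $G$ of the same order, nested between the first and last members of the group. If this happens in every group, the new separations form a long chain with orders less than $s$. Each of its interiors contains the old interior between two groups, so induction applies. ∎

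### 4.2 Bonds

Let $J$ be a graph with distinct vertices $p,q$ and a two-element vertex set $W$, which may meet $\{p,q\}$. *Rails* are two disjoint paths, $P$ from $p$ to $W$ and $Q$ from $q$ to $W$. A *split* is a partition $(X,Y)$ of $V(J)$ into connected sets with $p\in X$, $q\in Y$ and one vertex of $W$ in each.

**Lemma 6 (Two splits).** *If $J$ has two different splits, it has rails $P,Q$ for which one of the following holds.*

*(a) Some connected set disjoint from $P\cup Q$ has neighbors on both rails.*

*(b) There are edges $u_1v_2$ and $u_2v_1$, where $u_1$ strictly precedes $u_2$ on $P$ and $v_1$ strictly precedes $v_2$ on $Q$.*

*Proof.* Assume that (a) holds for no rails. Consider any split $(X,Y)$ and any rails $P\subseteq J[X]$, $Q\subseteq J[Y]$. Every edge between $X$ and $Y$ has both ends on these rails. Otherwise it would extend, through $X$ and through $Y$, to a path between the rails with an inner vertex, giving (a). In particular, the rails determine the split.

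Fix $X,Y,P,Q$, and let $(X',Y')$ be a different split with rails $P',Q'$. We cannot have both $P\subseteq J[X']$ and $Q\subseteq J[Y']$. By symmetry, suppose that $Q$ meets $X'$. Let $v$ be its first vertex in $X'$, with predecessor $v^-$. By the first paragraph, $v$ lies on every $p$–$W$ path in $J[X']$. Since $P$ avoids $v$, it meets $Y'$. Let $u$ be its first vertex in $Y'$, with predecessor $u^-$. Then $u$ lies on every $q$–$W$ path in $J[Y']$. Moreover $u^-,v\in P'$ and $v^-,u\in Q'$.

If $v$ preceded $u^-$ on $P'$, then following $P$ up to $u^-$ and $P'$ afterward would connect $p$ to $W$ in $X'-v$. So $u^-$ precedes $v$ on $P'$. In the same way, $v^-$ precedes $u$ on $Q'$. The edges $u^-u$ and $vv^-$ give (b) for $P',Q'$. ∎

**Lemma 7 (Counting bonds).** *For all $w,t$ there is a $d$ such that every connected graph of treewidth at most $w$, with no $K_{2,t}$ minor and no $L_t$ minor, has at most $N^d$ bonds.*

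*Proof.* It suffices to bound the size of a vertex set $S$ shattered by the sides. Suppose that $S$ is very large. Lemma 5 gives a long linked chain with strands $P_1,\dots,P_s$, where $1\le s\le w+1$. Mark one vertex of $S$ in each interior. Group the slabs into *windows* of $14(w+1)$ consecutive slabs, and regard each window as a slab of the merged chain.

Consider a window with interior $I$. For $j\ne l$, take the graph induced by $I$ and the segments of $P_j$ and $P_l$ in the window. Let $p,q$ be the first vertices of these segments, and let $W$ consist of their last vertices. Call the window *good* if, for some $j\ne l$, this graph has rails satisfying (a) or (b).

Suppose every window is good. As there are many windows, $t$ of them have the same pair $\{j,l\}$ and the same outcome. In these windows replace the segments of $P_j$ and $P_l$ by the rails. This gives two disjoint paths through the whole chain. In case (a), these paths and the $t$ connected sets form a $K_{2,t}$ minor. In case (b), cut the paths once between $u_1$ and $u_2$ and once between $v_1$ and $v_2$, in each of the $t$ windows. The resulting $2(t+1)$ subpaths are the branch sets of an $L_{t+1}$ minor. Both cases are excluded, so it remains to show that every window is good.

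**Reducing to two strands.** Fix a window with interior $I$. A *piece* is a component of $G[I]$ with the strands removed. Each piece lies in the interior of one slab. The window is good, by (a), if a piece has neighbors on two strands. The same holds if some subpath $P_j\cap I$ has neighbors on two other strands. Assume that neither happens.

Each piece now attaches to exactly one strand. Let $\Pi_j$ be the vertex set of the segment of $P_j$ together with its pieces. These sets partition the window, and each meets every slab of the window in a connected set. Some $\Pi_j$ contains 14 marked vertices. Merge and renumber slabs so that the window consists of $V_1,\dots,V_{14}$, with a marked vertex $x_i\in I_i\cap\Pi_j$ for each $i$. Let $P_l$ be the other strand on which $P_j\cap I$ has neighbors, and put $l=j$ if there is none. Put $\Pi=\Pi_j\cup\Pi_l$.

Every component of $G[I]$ that meets $\Pi_j$ lies in $\Pi$, and so do its neighbors. Indeed, all neighbors of $\Pi_j\cap I$ lie in $\Pi$. If the component leaves $\Pi_j$, then $P_l\cap I$ has a neighbor on $P_j$. It then has none on a third strand, so all neighbors of $\Pi_l\cap I$ lie in $\Pi$ too.

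**Finding two splits.** By shattering, there is a side that contains $x_i$ exactly for odd $i$ and that separates two marked vertices of another window. Color this side red and its complement blue. Both colors are connected and occur outside $I$. So there is a monochromatic path $R_i$ from $x_i$ to $W_0\cup W_{14}$ with only its last vertex outside $I$. By the previous paragraph, $R_i$ lies in $\Pi$.

Put $J_i=G[\Pi\cap V_i]$. Say that a color *traverses* slab $i$ if $J_i$ has a $W_{i-1}$–$W_i$ path of that color. The path $R_h$ shows that the color of $x_h$ traverses all slabs before $h$ or all slabs after $h$. Hence, if a color fails to traverse slabs $i<i'$, no $x_h$ with $i<h<i'$ has that color, and $i'-i\le2$. Each color thus fails in at most three slabs. Among the seven pairs $(1,2),\dots,(13,14)$, some pair $(i,i+1)$ therefore has both slabs traversed by both colors. In particular, $l\ne j$.

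Let $z$ be the vertex of $P_j$ in $W_i$, and choose $h\in\{i,i+1\}$ such that $x_h$ and $z$ have different colors. The two traversing paths are rails of $J_h$, and they contain all vertices of $J_h$ in $W_{h-1}\cup W_h$. An initial part of $R_h$ joins $x_h$, inside $J_h$, to the rail of its own color. This gives two disjoint connected sets, each containing a rail, one containing $x_h$ and the other $z$. Adding adjacent vertices one at a time extends them to a split of $J_h$.

The sets $\Pi_j\cap V_h$ and $\Pi_l\cap V_h$ form another split, in which $x_h$ and $z$ lie together. Apply Lemma 6, and prolong the resulting rails along $P_j$ and $P_l$. The window is good. ∎

### 4.3 Cycles

An *ear* of a cycle $C$ is a path with distinct ends on $C$ and no other vertex or edge in $C$. An ear together with one of the two subpaths of $C$ between its ends is a *bead*. A *$t$-necklace* is a cycle with $t$ vertex-disjoint beads. Two ears *cross* if they are vertex-disjoint and their ends alternate around $C$.

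**Lemma 8 (Crossing ears).** *If a cycle $C$ of $G$ has $16t^4$ pairwise vertex-disjoint pairs of crossing ears, then $G$ contains a $t$-necklace or has an $L_t$ minor.*

*Proof.* Suppose first that one of these ears, $Q$, crosses $4t^2$ others. Its ends divide $C$ into paths $C',C''$. By the Erdős–Szekeres theorem on monotone subsequences, there are ears $Q_1,\dots,Q_{2t}$ crossing $Q$ whose ends occur in monotone order on both $C'$ and $C''$. The cycles formed by $Q_{2i-1}$, $Q_{2i}$ and the parts of $C'$ and $C''$ between them are $t$ disjoint beads of the cycle $C'\cup Q$.

Otherwise we can greedily choose $2t^2$ pairs such that ears from different pairs never cross. Order $V(C)$ linearly by opening $C$ at an edge. Each pair has ends $z_1<z_2<z_3<z_4$, with one ear joining $z_1,z_3$ and the other joining $z_2,z_4$. An ear of another pair has both ends in one of the four cyclic gaps between these vertices. Its partner crosses it and so lies in the same gap. Thus the intervals $[z_1,z_4]$ are disjoint or nested, and an inner interval lies within a single gap of an outer pair.

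If $t$ of the intervals are disjoint, they carry $t$ disjoint beads. Otherwise $2t$ of them are nested. List these from the outside in, and consider the gap of each of the first $2t-1$ pairs that contains the next pair.

If this gap is $(z_1,z_2)$ or $(z_3,z_4)$, the bead on $[z_2,z_4]$ or $[z_1,z_3]$, respectively, avoids all later intervals. So $t$ such pairs give a $t$-necklace. In the remaining case, $t$ pairs have all later pairs in their middle gap. Walk inward from both ends of the linear order. One path visits $z_1,z_2$ of each of these pairs in turn, and a disjoint path visits $z_4,z_3$. Contracting each ear to an edge gives $t$ successive copies of configuration (b), and hence an $L_t$ minor. ∎

**Lemma 9 (Counting cycles).** *For all $w,t$ there is a $d$ such that every graph of treewidth at most $w$, with no $t$-necklace and no $L_t$ minor, has at most $N^d$ cycles.*

*Proof.* Suppose that the cycles shatter a very large edge set $S$. Some cycle contains $S$. Direct it and mark the tails of the edges in $S$, which are distinct. Put $b=2w+2$. By Lemma 5 and merging, there is a long chain of order at most $w+1$ with at least $b^2$ marked vertices in each interior. Let $E_i$ be the set of edges with an end in $I_i$. These sets are disjoint, and $|S\cap E_i|\ge b^2$.

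If a cycle is not contained in $E_i$, its edges in $E_i$ form paths with inner vertices in $I_i$ and distinct ends in $W_{i-1}\cup W_i$. No two of these paths have the same pair of ends. Call the set of these pairs the *$i$-pattern* of the cycle. There are at most $2^{\binom b2}$ $i$-patterns. If two cycles have the same $i$-pattern, substituting the paths of one for those of the other again gives a cycle.

Fix a representative cycle for each $i$-pattern that occurs. Since $2^{b^2}-1>2^{\binom b2}$, some nonempty $S_i\subseteq S\cap E_i$ is not the intersection of $S\cap E_i$ with any of these representatives. By shattering, one cycle $C$ meets every $S\cap E_i$ in exactly $S_i$. It is contained in no single $E_i$. Substituting the representative of its $i$-pattern gives a cycle $C_i\ne C$ that agrees with $C$ outside $E_i$.

Let $U_i$ be the set of ends of the edges of $C\cup C_i$ in $E_i$. A vertex of $U_i$ that also lies in another $U_j$ belongs to $W_{i-1}\cup W_i$, and it is incident with an edge of $C$ in $E_i$. So each vertex lies in at most two of these sets, and each $U_i$ meets at most $b$ others. We can therefore select many pairwise disjoint sets $U_i$. By Lemma 8, it suffices to find a bead or a crossing pair of $C$ in each $G[U_i]$.

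The cycle $C_i$ differs from $C$ and shares an edge with it, so it contains an ear $Q$ of $C$, with ends $u,v$. Every ear contained in $C_i$ lies in $G[U_i]$. If one of the two $u$–$v$ paths of $C$ has all its edges in $E_i$, we have a bead. Otherwise the $u$–$v$ path of $C_i$ other than $Q$ uses an edge from each of them. Its interior then meets the interiors of both. A minimal subpath between these two interiors is an ear crossing $Q$. ∎

### 4.4 Combining the obstructions

**Lemma 10 (Necklace and $K_{2,t}$).** *For all $w$ and $k\ge2$ and all sufficiently large $t$, every 2-connected graph of treewidth at most $w$ that has a $K_{2,t}$ minor and contains a $t$-necklace has an $H_k$ minor.*

*Proof.* **Separating the two structures.** The $K_{2,t}$ minor gives disjoint connected sets $X,Y$ and a set $Z$ of $t$ further vertices, each adjacent to both. To see this, take in each of the $t$ middle branch sets a path from a neighbor of $X$ to a neighbor of $Y$, and add all but its last vertex to $X$.

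Apply Lemma 5 to $Z$ and take the middle separation $(A,B)$ of the chain. It has order at most $w+1$, and we may assume that each of $A\setminus B$ and $B\setminus A$ contains $2k(w+1)^2$ vertices of $Z$. Let $C$ be the cycle of the necklace. The necklace contains $w+2$ disjoint connected subgraphs, each consisting of $2k+4$ consecutive beads and the subpath of $C$ that they span. One of them, $\Sigma$, avoids $A\cap B$. By symmetry, assume that it lies in $B\setminus A$.

Each of $G[X\cap A]$ and $G[Y\cap A]$ has at most $w+1$ components. So some $2k$ vertices $z_1,\dots,z_{2k}$ of $Z\setminus B$ all have neighbors in the same two components, one from each graph. Choose one edge from each $z_i$ to each of these components. Inside the components take minimal trees $T_X,T_Y$ containing the ends of the chosen edges. Let $M$ be the union of the two trees and the chosen edges. It lies in $A$, so it is disjoint from $\Sigma$.

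**Attaching the beads.** We find a path with distinct ends $x,y\in V(M)$ and no other vertex in $M$ that carries $k$ beads of $\Sigma$. Here *carries* means that it meets each of these beads exactly where $C$ does. If $C$ has at least two vertices in $M$, prolong the subpath spanned by $\Sigma$ along $C$ in both directions until it reaches $M$.

Otherwise there are two disjoint paths from $M$ to $C\cup\Sigma$, each meeting these graphs only at its ends. If the two graphs are disjoint, this is Menger's theorem. If they share a vertex $z$, use the trivial path $z$ and a shortest connecting path in $G-z$. A path that ends inside an ear can be prolonged along that ear to $C$, keeping the two paths disjoint. We discard the at most two beads used in this way, and the at most two beads containing the ends on $C$. One of the two subpaths of $C$ between these ends carries at least $k$ of the remaining beads. Together with the two connecting paths it is the required path.

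**Forming the minor.** We next find disjoint connected sets $X^*\ni x$ and $Y^*\ni y$ in $M$ with $k$ common neighbors in $M$ outside them. Suppose first that $x$ and $y$ do not lie in the same one of the trees $T_X,T_Y$. After possibly exchanging $x$ and $y$, the sets $V(T_X)+x$ and $V(T_Y)+y$ are disjoint and connected, and $2k-2\ge k$ of the $z_i$ remain.

Otherwise, say $x,y\in T_X$. Delete an edge of $T_X$ between them. By minimality, each of the two subtrees is adjacent in $M$ to some $z_i$. One of them, say that of $x$, is adjacent to at least $k$. Let it be $X^*$. Let $Y^*$ consist of the other subtree, one of its neighbors $z_i$, and $T_Y$.

Contract $X^*$ and the part of the path before the first bead to $p_0$. Contract $Y^*$ and the part after the $k$th bead to $p_k$. Contract the parts between consecutive beads to $p_1,\dots,p_{k-1}$, and shorten each bead to a triangle. The common neighbors serve as $q_1,\dots,q_k$. ∎

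*Proof of Theorem 2.* Graphs excluding a fixed planar minor have bounded treewidth [13]. So $G$ has treewidth at most some $w=w(k)$. Choose $t\ge k$ as in Lemma 10. Then $G$ has no $L_t$ minor, and it has either no $K_{2,t}$ minor or no $t$-necklace. Apply Lemma 7 or Lemma 9. ∎

*Proof of Theorem 1(ii).* For some $k$, the class contains neither $H_k$ nor $L_k$. Fix the corresponding constants $w$ and $d$, and treat each 2-connected block separately. List its sides as in Lemma 3, stopping if more than $2N^d$ appear. If the list is completed, apply Lemma 3. Otherwise Theorem 2 shows that the block has at most $N^d$ cycles, and Lemma 4 applies. ∎

**Corollary 1.** *For arbitrary rational costs, $F$ can be minimized in polynomial time on outerplanar graphs, on graphs of pathwidth at most two, and on graphs with a fixed bound on the feedback vertex number or on the length of a longest cycle. For costs in $\{0,1\}$, the decision problem is NP-complete on graphs of treewidth two, and on planar graphs of maximum degree at most four and pathwidth at most three.*

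*Proof.* The four classes in the first sentence are minor-closed. Both $H_2$ and $L_3$ contain $K_{2,3}$, so they are not outerplanar. The graph $L_4$ has a $K_4$ minor, and $H_2$ has as a minor the 3-sun, a triangle with a further triangle on each edge. Both of these minors have pathwidth three. Finally, both families contain arbitrarily many disjoint cycles and arbitrarily long cycles. So Theorem 1(ii) applies to all four classes. The second sentence follows from Lemmas 1 and 2. ∎

## 5 Verification, attribution and status

The results rest on the written proofs and the cited theorems. No computer checks were run. The exponent in Theorem 1(ii) depends on the class, and the bound obtained here is very large. We do not classify graph classes that are not minor-closed.

The problem is Kaibel's [2], and the closest earlier result is the NP-completeness theorem of [1]. Lemma 1 reuses an idea from that note, namely a leaf root whose attachment selects the test it performs. We know of no earlier classification for objective (1). For comparison, the quadratic minimum spanning tree problem is NP-hard already on fans and ladders [14], which are outerplanar.

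Several techniques have precedents. Long linked sequences of separations are a standard route to unavoidable minors, as in the work of Oporowski, Oxley and Thomas [15]. Ding's description of graphs without large $K_{2,t}$ minors [16] uses fans and strips with crossing chords. The reduction to two strands in Lemma 7 is in the same spirit, although it does not use his theorem. Dynamic programs that record how a spanning tree connects a bag have been given for stretch [17] and for congestion [18]. Lemma 4 records that subtree in full, which the bound on the number of cycles makes affordable.

**AI assistance and review.** This paper was written by an AI system and has not been refereed.
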